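# TWO-SIDED ERROR ESTIMATES FOR THE EXTENDED RITZ METHOD OVER ARBITRARY CONVEX ADMISSIBLE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended Ritz method minimizes a functional over the admissible linear combinations of $n$ elements of a basis. Its worst-case error over all bases with a given bound on the variation of the solution is determined for every closed convex problem in a Hilbert space, up to an absolute factor in $n$. Neither an interior point of the admissible set nor continuity of the functional is assumed. The error is described by a min–max modulus, which replaces both the modulus of continuity and the Lipschitz constant of the Minkowski functional in the estimate of Kůrková and Sanguineti. The best bound under their original hypotheses is found exactly, and the admissible sets on which the method always converges are characterized. For smooth functionals under constraints of finite Gaussian width, the rate $n^{-1/2}$ improves to $n^{-1}$. An application is given to kernel learning with pointwise constraints.

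**Key words.** extended Ritz method, variable-basis approximation, convex constraints, lower bounds, Bernstein numbers, partial coloring, kernel methods

**AMS subject classifications.** 41A25, 41A29, 41A46, 90C25, 90C48

## 1. Introduction

Optimization problems whose unknowns are functions of many variables can rarely be solved in closed form. The classical Ritz method restricts them to linear subspaces, whose dimension may have to grow exponentially with the number of variables [4]. The extended Ritz method [18] uses instead the set $span_n\,G$ of linear combinations of any $n$ elements of a basis $G$, such as a family of neural-network units.

The basic error estimate is due to Kůrková and Sanguineti [7, Theorem 4.2]. Let $g^o$ minimize $\Phi$ over a closed convex subset $M$ of a Hilbert space, with $0\in int\,M$. Let $\alpha$ be the modulus of continuity of $\Phi$ at $g^o$, and $c$ a Lipschitz constant of the Minkowski functional of $M$. Then

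$$\inf_{M\cap span_nG}\Phi-\Phi(g^o)\le\alpha\Big((1+c\|g^o\|)\frac{\sigma}{\sqrt n}\Big),\qquad \sigma^2=(s_G\|g^o\|_G)^2-\|g^o\|^2, \tag{1.1}$$

where $s_G=\sup_{g\in G}\|g\|$ and $\|\cdot\|_G$ is the $G$-variation. The proof shrinks the approximant of Maurey, Jones, and Barron [11, 5, 2] until it is admissible.

Unconstrained approximation is now much better understood. Faster rates for compact bases were obtained by Makovoz [9] and by Siegel and Xu [14]. Li and Siegel [8] bounded the error by entropy numbers of the symmetric convex hull of $G$. Reis and Rothvoss [12] bounded it, in an arbitrary norm, by vector balancing constants. For smooth convex functionals minimized over the convex hull of the basis itself, the rate $1/n$ is known [17]. These results do not determine the cost of a constraint unrelated to the basis, and for a general convex $M$ we know of no substitute for (1.1).

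We determine this cost for each problem separately. To $(M,\Phi)$ we attach a *min–max modulus* $\omega_k(t)$, which is defined by $k$-dimensional sections at $g^o$ and involves no basis. Let $R_n(\sigma)$ be the supremum of the left-hand side of (1.1) over all bases whose numerator is at most $\sigma$. Our main result is that, with an absolute constant $A$,

$$R_{A^2n}(\sigma)\le\omega_n\Big(\frac{\sigma}{\sqrt n}\Big),\qquad \omega_{2n}\Big(\frac{\sigma}{\sqrt{2n}}\Big)\le R_n(\sigma). \tag{1.2}$$

The only assumption is that the sublevel sets of the problem are closed and convex. The upper bound also improves with the Kolmogorov widths of the basis, so it carries the entropy rates over to constrained problems.

Three further results complement (1.2). First, the factor $1+c\|g^o\|$ in (1.1) can be lowered to $\max\{1,c\|g^o\|\}$, and we find the best bound of this type for every $n$. Second, in a separable space the hypothesis $0\in int\,M$ has an exact replacement for bases with dense span: $M$ must have an interior point relative to a closed affine hull of finite codimension. Third, smooth functionals are minimized at the rate $1/n$ under any family of linear inequalities of finite Gaussian width, even if infinitely many are active.

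The upper bound uses two ideas from discrepancy theory. One is repeated reduction of the support of a convex combination, as in [12]. The other is Rothvoss's projection of a Gaussian vector [13]. His theorem concerns symmetric sets of large Gaussian measure. We adapt his argument to nonsymmetric sets, about which we know only that they contain a long vector in every subspace of a given dimension.

Section 2 fixes notation, and Section 3 treats variable-basis approximation inside a convex set. The main estimates are in Section 4 and their asymptotic consequences in Section 5. Sections 6 and 7 give applications to smooth problems and to learning, and Section 8 discusses limitations. The Gaussian argument is in the Appendix.

## 2. Preliminaries

Throughout, $X$ is an infinite-dimensional real Hilbert space, $B_r$ is the closed ball of radius $r$ about $0$, and $f^\perp$ is the orthogonal complement of $f$. We put $\inf\emptyset=+\infty$ and
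$$A=3\cdot10^6 .$$
No attempt is made to optimize this constant.

A *basis* is any nonempty bounded set $G\subset X$. The *$G$-variation* $\|\cdot\|_G$ is the Minkowski functional of $cl\,conv(G\cup-G)$. The *Kolmogorov widths* of $G$ are $d_m(G)=\inf_{\dim Z\le m}\sup_{g\in G}dist(g,Z)$, where $Z$ runs over linear subspaces. For $\|f\|_G<\infty$ and $m\ge0$, let

$$\sigma_m(f,G)=\min\Big\{\sqrt{(s_G\|f\|_G)^2-\|f\|^2},\ d_m(G)\|f\|_G\Big\}.$$

Since $d_0(G)=s_G$, the numerator in (1.1) is $\sigma_0(g^o,G)$.

By $(M,\Phi)$ we mean the problem of minimizing $\Phi:X\to(-\infty,+\infty]$ over $M\subseteq X$. We fix a minimum point $g^o$ with $\Phi(g^o)<\infty$. We assume $g^o\ne0$, because otherwise the method is exact. Only bases with $\|g^o\|_G<\infty$ are used for the problem, and $\sigma_m$ stands for $\sigma_m(g^o,G)$. The *error* and the *worst-case error* are

$$\Delta_n(G)=\inf_{M\cap span_nG}\Phi-\Phi(g^o),\qquad R_n(\sigma)=\sup\{\Delta_n(G):\sigma_0(g^o,G)\le\sigma\}.$$

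The problem is *level-convex* if the sets $S_\varepsilon=\{g\in M:\Phi(g)\le\Phi(g^o)+\varepsilon\}$ are closed and convex for all $\varepsilon>0$. This holds when $M$ is closed and convex and $\Phi$ is convex and lower semicontinuous.

For $f\neq0$, a subspace $E\subseteq f^\perp$, and $t>0$, let
$$\Gamma_f(E,t)=\{\lambda f+u:\ \lambda\in\mathbb R,\ u\in E,\ \|u\|\ge t|\lambda|\}.$$
The *min–max modulus* of $(M,\Phi)$ at $g^o$ is

$$\omega_k(t)=\sup_{E\subset(g^o)^\perp,\ \dim E=k}\ \ \inf_{g\in M\cap\Gamma_{g^o}(E,t)}\big(\Phi(g)-\Phi(g^o)\big),\qquad k\ge1 .$$

It is the cost of leaving the line through $g^o$ when the direction may be chosen within the least favorable $k$-dimensional subspace. It is nonincreasing in $k$ and nondecreasing in $t$. The definition is modeled on the Courant–Fischer formula and on Bernstein numbers (see [6]). For example, let $M=X$ and $\Phi(g)=\langle T(g-g^o),g-g^o\rangle$, with $T$ compact and positive. Then $\omega_k(t)\le\lambda_kt^2$, where $\lambda_k$ is the $k$th eigenvalue, while the modulus of continuity is $\lambda_1t^2$.

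The following lemma is a form of the classical theorem on simultaneous approximation and interpolation [16].

**LEMMA 2.1.** *Let $Y$ be a closed subspace of finite codimension, $f\in cl\,span\,G$, and $\varepsilon>0$. Then there is a finite sum $f'=\sum a_ig_i$, with $a_i\ge0$ and $g_i\in G\cup-G$, such that $f'-f\in Y\cap B_\varepsilon$. If $\|f\|_G<\infty$, one can also require $\sum a_i\le\|f\|_G+\varepsilon$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $Y^\perp$. The space $\Pi(span\,G)$ is finite-dimensional, so it contains $\Pi f$. Fix elements of $G$ whose projections form a basis of this space. Take $f_j\to f$ in $span\,G$, and in $\|f\|_G\,conv(G\cup-G)$ if the variation is finite. Add to $f_j$ the combination of the fixed elements whose projection is $\Pi(f-f_j)$. Its coefficients tend to zero, so a large $j$ gives $f'$. □

## 3. Variable-basis approximation inside a convex set

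We call a subset $C$ of a Hilbert space $H$ *$(k,\rho)$-wide*, where $\rho>0$, if it is closed and convex, contains $0$, and has a point of norm $\rho$ in every $k$-dimensional subspace of $H$. Symmetry is not required.

The first lemma is needed only to pass from the closed convex hull of a basis to finite sums. It is a qualitative comparison of widths of the Mityagin–Henkin type; see [6] for such comparisons and their history.

**LEMMA 3.1.** *A $(k,\rho)$-wide set $C$ contains $Y\cap B_r$ for some $r>0$ and some closed subspace $Y$ of finite codimension in $H$.*

*Proof.* Let $C^\circ=\{y:\langle y,u\rangle\le1\text{ for all }u\in C\}$ and $\kappa=2k/\rho$. We first show that each finite set $P\subset C^\circ$ lies within distance $\kappa$ of a subspace of dimension at most $k$.

We may assume $\dim span\,P>k$. Choose $y_0,\dots,y_k\in P$ spanning a parallelepiped of maximal volume, and let $u_0,\dots,u_k$ be the biorthogonal vectors in their span. The subspace $\{\sum x_ju_j:\sum x_j=0\}$ contains a point $u=\sum x_ju_j\in C$ of norm $\rho$. As $x_j=\langle y_j,u\rangle\le1$ and $\sum x_j=0$, we have $\sum|x_j|\le2k$. Hence some $u_j$, say $u_0$, has norm at least $1/\kappa$. For $Z=span\{y_1,\dots,y_k\}$ and $y\in P$, maximality gives
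$$dist(y,Z)\le dist(y_0,Z)=1/\|u_0\|\le\kappa .$$

The tuples $(z_1,\dots,z_k)\in B_1^k$ satisfying $\sum_j\langle x,z_j\rangle^2\le\|x\|^2$ for all $x\in H$ form a weakly compact set. For each $y\in C^\circ$, the condition $\|y\|^2-\sum_j\langle y,z_j\rangle^2\le\kappa^2$ is weakly closed. By the first step, finitely many of these conditions are met by an orthonormal system padded with zeros. So one tuple meets them all.

Let $\Pi$ be the orthogonal projection onto the span of this tuple, and $Y=\ker\Pi$. Since $\sum_j\langle y,z_j\rangle^2\le\|\Pi y\|^2$, we get $\|y-\Pi y\|\le\kappa$ on $C^\circ$. By the bipolar theorem, $Y\cap B_{1/\kappa}\subseteq C^{\circ\circ}=C$. □

The next lemma removes terms from a positive combination while keeping the total change in a multiple of a wide set.

**LEMMA 3.2.** *Let $C\subseteq H$ be $(k,\rho)$-wide, $v_1,\dots,v_p\in H$, and $L:\mathbb R^p\to\mathbb R^q$ linear. Let $a\in[0,\infty)^p$ and $V>0$ satisfy $\sum a_i\|v_i\|\le V$. For every $n\ge800(k+q+1)$, there is $b\in[0,\infty)^p$ with at most $n$ nonzero entries such that*
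$$Lb=La,\qquad \sum_i(b_i-a_i)v_i\in\frac{1.28\cdot10^6\,V}{\rho\sqrt n}\,C .$$

*Proof.* Suppose that $a$ has $N>n$ positive entries. Among their indices, let $J$ consist of the $N'=\lceil N/2\rceil$ with the smallest values of $a_i\|v_i\|$. These values are at most $2V/N$. Define $T:\mathbb R^J\to H$ by $Tx=\sum_{i\in J}x_ia_iv_i$. The trace of $T^*T$ is at most $N'(2V/N)^2$, so at most $N'/400$ eigenvalues exceed $(40V/N)^2$.

Let $W$ be the space of those $x\in\mathbb R^J$ that are orthogonal to the corresponding eigenvectors and satisfy
$$L\big((x_ia_i)_i\big)=0,\qquad\sum_ix_ia_i\|v_i\|=0,$$
where $x_i=0$ for $i\notin J$. Then $\|Tx\|\le(40V/N)\|x\|$ on $W$, and
$$j:=k+codim\,W\le k+q+1+N'/400\le N'/200 .$$

Set $\eta_N=1600V/(\rho\sqrt N)$ and $U=\{x\in W:Tx\in\eta_NC\}$. We claim that $U$ is $(j,40\sqrt{N'})$-wide in $\mathbb R^J$. Every $j$-dimensional subspace contains a $k$-dimensional subspace $E\subseteq W$. If $T$ is not injective on $E$, then $U\cap E$ contains a line. Otherwise there is $x\in E$ with $Tx\in\eta_NC$ and $\|Tx\|=\eta_N\rho$. Then $\|x\|\ge40\sqrt N$, and shrinking $x$ proves the claim.

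By Lemma A.1, there is $x\in U$ with all $x_i\ge-1$ and at least $N'/200\ge N/400$ coordinates equal to $-1$. Replace each $a_i$ by $a_i(1+x_i)$. This preserves nonnegativity, $La$, and $\sum a_i\|v_i\|$. It changes $\sum a_iv_i$ by an element of $\eta_NC$ and leaves at most $399N/400$ positive entries.

Repeat until at most $n$ positive entries remain. Counting backward from the last step, the sizes $N$ at which a step was made satisfy
$$\sum N^{-1/2}\le n^{-1/2}\sum_{i\ge0}(399/400)^{i/2}\le800\,n^{-1/2}.$$
Since $C$ is convex and contains $0$, adding the changes gives the assertion. □

We can now give a sufficient condition for a convex set to contain a variable-basis function of degree $n$.

**THEOREM 3.3.** *Let $S\subseteq X$ be closed and convex, $0\ne f\in S$, and $\|f\|_G<\infty$. Let $k\ge1$, $m\ge0$, and $t>0$. Suppose that $S$ meets $\Gamma_f(E,t)$ for every $k$-dimensional $E\subset f^\perp$. If*
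$$n\ge A(k+m)\quad\text{and}\quad t\ge A\,\sigma_m(f,G)/\sqrt n,$$
*then $S\cap span_nG\neq\emptyset$.*

*Proof.* We may assume $0\notin S$. Put
$$C=\{u\in f^\perp:\ \lambda(f+u)\in S\text{ for some }\lambda\in(0,2]\}.$$
It suffices to find $h\in span_nG$ with $h-f\in C$.

*Step 1: $C$ is $(k,t/2)$-wide in $f^\perp$.* Clearly $0\in C$. If $u_j\to u$ in $C$, the multipliers have a limit point in $[0,2]$. It is nonzero because $S$ is closed and $0\notin S$. Thus $C$ is closed.

Let $\lambda_i(f+u_i)\in S$ with $\lambda_i\in(0,2]$, let $\theta\in[0,1]$, and set $1/\lambda=\theta/\lambda_1+(1-\theta)/\lambda_2$. Then $\lambda\le2$, and $\lambda(f+\theta u_1+(1-\theta)u_2)$ is a convex combination of the two given points. Thus $C$ is convex.

Given $E$, take $\lambda f+u\in S\cap\Gamma_f(E,t)$. Here $u\ne0$, as $0\notin S$. For $\theta\in[0,1]$, the point $\lambda_\theta f+\theta u$ lies in $S$, where $\lambda_\theta=1-\theta+\theta\lambda$. The function $2\theta\|u\|-t\lambda_\theta$ is negative at $0$ and positive at $1$. At its zero, $\lambda_\theta>0$ and $\lambda_\theta\ge2\theta|\lambda|\ge2(\lambda_\theta-1)$, whence $\lambda_\theta\le2$. So $\theta u/\lambda_\theta$ is a point of $C\cap E$ of norm $t/2$.

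*Step 2: passage to a finite sum.* Take $Y\subseteq f^\perp$ and $r$ from Lemma 3.1. For $0<\varepsilon\le r/20$, Lemma 2.1 gives $f'=\sum a_ig_i$ with
$$f'-f\in\tfrac1{20}C,\qquad\sum a_i\le\|f\|_G+\varepsilon .$$
Choose a subspace $Z\ni f$ of dimension at most $m+1$ such that $G$ lies within distance $d_m(G)+\varepsilon$ of $Z$. Let $\Pi$ be the orthogonal projection onto $Z$, and $v_i=g_i-\Pi g_i\in f^\perp$. Then
$$\sum a_i\|v_i\|\le(d_m(G)+\varepsilon)(\|f\|_G+\varepsilon).$$
The plane vectors $(\|v_i\|,\langle g_i,f\rangle/\|f\|)$ have length at most $s_G$, and $\langle f',f\rangle=\|f\|^2$. The triangle inequality in $\mathbb R^2$ therefore gives
$$\Big(\sum a_i\|v_i\|\Big)^2+\|f\|^2\le s_G^2(\|f\|_G+\varepsilon)^2 .$$
The number $V=1.1\,t\sqrt n/A$ exceeds $\sigma_m(f,G)$. Hence $\sum a_i\|v_i\|\le V$ for small $\varepsilon$.

*Step 3: removal of terms.* Apply Lemma 3.2 with $\rho=t/2$ and $Lb=\Pi\sum b_ig_i$. This is allowed since $A(k+m)\ge800(k+m+2)$. We obtain $h=\sum b_ig_i\in span_nG$ with
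$$h-f'=\sum(b_i-a_i)v_i\in\frac{2.816\cdot10^6}{A}\,C\subseteq0.94\,C .$$
Thus $h-f\in0.99\,C\subseteq C$. □

## 4. Upper and lower bounds on rates of approximate optimization

A minimum over $M\cap span_nG$ need not be attained. As in [7], we therefore also consider *$\varepsilon_n$-near minimum points*, that is, points $g_n\in M\cap span_nG$ whose values exceed the infimum by less than $\varepsilon_n$. The modulus of Tikhonov well-posedness is $\xi(\tau)=\inf\{\Phi(g)-\Phi(g^o):g\in M,\ \|g-g^o\|=\tau\}$. Moduli of convexity are understood as in [7, Section 2].

**THEOREM 4.1.** *Let $(M,\Phi)$ be level-convex and $\|g^o\|_G<\infty$. Let $k\ge1$, $m\ge0$, $n\ge A(k+m)$, and let $t>0$ satisfy $t\ge A\sigma_m/\sqrt n$. Then*

*(i) $\Delta_n(G)\le\omega_k(t)$.*

*Moreover, every $\varepsilon_n$-near minimum point $g_n$ satisfies:*

*(ii) $\Phi(g_n)-\Phi(g^o)\le\omega_k(t)+\varepsilon_n$;*

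*(iii) $\xi(\|g_n-g^o\|)\le\omega_k(t)+\varepsilon_n$;*

*(iv) $\delta(\|g_n-g^o\|)\le\omega_k(t)+\varepsilon_n$, if $M$ is convex and $\Phi$ is uniformly convex on $M$ with modulus $\delta$.*

*Proof.* For $\varepsilon>\omega_k(t)$, the set $S_\varepsilon$ meets $\Gamma_{g^o}(E,t)$ for every $k$-dimensional $E\subset(g^o)^\perp$. By Theorem 3.3 it meets $span_nG$, so $\Delta_n(G)\le\varepsilon$. This proves (i), and (ii) follows. The left-hand sides of (iii) and (iv) are at most $\Phi(g_n)-\Phi(g^o)$, by definition and by [7, Proposition 2.1(iii)], respectively. □

The same modulus bounds the worst-case error from below, and this holds for every individual problem.

**THEOREM 4.2.** *Let $n\ge1$ and $\sigma>0$.*

*(i) For every problem $(M,\Phi)$, $\ R_n(\sigma)\ge\omega_{2n}(\sigma/\sqrt{2n})$.*

*(ii) If the problem is level-convex and the sets $S_\varepsilon$ are bounded, then (i) remains true when only bases with dense span are allowed in $R_n(\sigma)$.*

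*Proof.* (i) Put $k=2n$ and $t=\sigma/\sqrt k$, and let $E\subset(g^o)^\perp$ have dimension $k$. Take unit vectors $w_0,\dots,w_k\in E$ with $\langle w_i,w_j\rangle=-1/k$ for $i\ne j$, and set $G=\{g^o+\sigma w_i\}$. The mean of $G$ is $g^o$, and $s_G^2=\|g^o\|^2+\sigma^2$. So $\sigma_0\le\sigma$.

A combination of $n$ elements of $G$ has the form $\lambda g^o+u$, where $\lambda=\sum a_i$ and $u=\sigma\sum a_iw_i$. As $\sum a_i^2\ge\lambda^2/n$,
$$\|u\|^2=\frac{\sigma^2}{k}\Big((k+1)\sum a_i^2-\lambda^2\Big)\ge t^2\lambda^2 .$$
Thus $span_nG\subseteq\Gamma_{g^o}(E,t)$. Taking the supremum over $E$ proves (i).

(ii) Let $0<\varepsilon<\omega_k(t)$, and choose $E$ so that $S_\varepsilon$ misses $\Gamma_{g^o}(E,t)$. Take $G$ as above. Each of the finitely many subspaces $Z$ spanned by $n$ elements of $G$ misses the weakly compact convex set $S_\varepsilon$. So there is $y_Z\perp Z$ with $\langle y_Z,g\rangle\ge1$ on $S_\varepsilon$.

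Let $H=(\mathbb Rg^o+E)^\perp$, and let $z_1,\dots,z_d$ be an orthonormal basis of the span of the projections of the $y_Z$ onto $H$. Place the $z_i$ in mutually orthogonal $l$-dimensional subspaces of $H$. In the $i$th subspace, choose an orthonormal basis in which every coordinate of $z_i$ is $l^{-1/2}$. Complete these vectors to an orthonormal basis $\{e_j\}$ of $H$. Then $|\langle y_Z,e_j\rangle|\le\|y_Z\|/\sqrt l$.

The basis $G'=G\cup\{s_Ge_j\}$ has dense span, and $\sigma_0(g^o,G')\le\sigma$. Each $g\in span_nG'$ satisfies $\langle y_Z,g\rangle\le\sqrt{n/l}\,\|y_Z\|\,\|g\|$ for some $Z$. For large $l$, this excludes the bounded set $S_\varepsilon$. Hence $\Delta_n(G')\ge\varepsilon$. □

**COROLLARY 4.3.** *For every level-convex problem, every $\sigma>0$, and every $n$, the estimates (1.2) hold.*

*Proof.* Use Theorem 4.1(i) with degree $A^2n$, $k=n$, $m=0$, and $t=\sigma/\sqrt n$, together with Theorem 4.2(i). □

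So the least degree that guarantees a prescribed accuracy agrees, up to absolute factors, with the least $n$ at which $\omega_n(\sigma/\sqrt n)$ reaches that accuracy.

We now return to the hypotheses of (1.1), where $\Phi$ need not be convex. If the Minkowski functional of a closed convex set $M\ni0$ has Lipschitz constant $c$, then $B_{1/c}\subseteq M$, with $B_{1/0}=X$. Put
$$\alpha(\tau)=\sup\{\Phi(g)-\Phi(g^o):g\in M,\ \|g-g^o\|\le\tau\}.$$
For $\Phi$ finite on $M$, this is at most the modulus of continuity. Let $F=\|g^o\|$, and define angles $\varphi,\psi\in[0,\pi/2)$ and a function $D$ by
$$\tan\varphi=\frac tF,\qquad\cos\psi=\frac1{\max\{1,cF\}},\qquad D(t)=\frac{F\sin\varphi}{\cos(\max\{\psi-\varphi,0\})}.$$
For $\varphi\ge\psi$ we have $D(t)=t\cos\varphi$, and otherwise $D(t)=t/(\cos\psi+(t/F)\sin\psi)$. Hence $D$ is continuous and increasing, and
$$D(t)<\max\{1,cF\}\,t\qquad(t>0). \tag{4.1}$$

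**THEOREM 4.4.** *Let $M$ be closed and convex, $B_{1/c}\subseteq M$, and $\|g^o\|_G<\infty$.*

*(i) For every $n\ge1$ and $t>\sigma_0/\sqrt n$, $\ \Delta_n(G)\le\alpha(D(t))$. In particular, if $\sigma_0>0$, then*
$$\Delta_n(G)\le\alpha\big(\max\{1,c\|g^o\|\}\,\sigma_0/\sqrt n\big).$$

*(ii) The bound $\Delta_n(G)\le\alpha(D(t))$ also holds when $n\ge A(m+1)$ and $t>A\sigma_m/\sqrt n$.*

*(iii) Let $g^o\neq0$, $c\ge0$, $\sigma>0$, and a continuous nondecreasing function $\alpha_0$ with $\alpha_0(0)=0$ be given. There are $M$, $\Phi$, and $G$ as above, with minimum point $g^o$, $\alpha\le\alpha_0$, and $\sigma_0=\sigma$, such that $\Delta_n(G)=\alpha_0(D(\sigma/\sqrt n))$ for all $n$.*

*Proof.* As in [7, Lemma 4.1], we restore admissibility along rays. We claim that every ray from $0$ at angle $\varphi$ to $g^o$ contains a point $x^*\in M$ with $\|x^*-g^o\|=D(t)$.

Use coordinates in the plane of the ray, with $g^o=(F,0)$ and the ray in the upper half-plane. If $\varphi\ge\psi$, let $x^*$ be the projection of $g^o$ onto the ray. Its norm is $F\cos\varphi\le1/c$. If $\varphi<\psi$, the segment from $g^o$ to $c^{-1}(\cos\psi,\sin\psi)$ lies in $M$ and is tangent to $B_{1/c}$. Let $x^*$ be its intersection with the ray. The law of sines gives the stated distance.

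(i) We use Maurey's sampling argument. Take $f'=\sum a_ig_i$ from Lemma 2.1, and put $b=\sum a_i$. Let $f_n$ be the mean of $n$ independent vectors, each equal to $bg_i$ with probability $a_i/b$. For real $\lambda$,
$$\mathbb E\|f'-\lambda f_n\|^2\le(1-\lambda)^2\|f'\|^2+\lambda^2\big((s_Gb)^2-\|f'\|^2\big)/n .$$
Let $\varepsilon\to0$ and minimize over $\lambda$. With $t_0=\sigma_0/\sqrt n$, this gives
$$dist(g^o,span_nG)\le Ft_0/\sqrt{F^2+t_0^2}<F\sin\varphi .$$
So $span_nG$ contains a ray at an angle less than $\varphi$ to $g^o$, and the claim applies. The second assertion follows from (4.1) and the continuity of $D$.

(ii) By the claim, $S=M\cap(g^o+B_{D(t)})$ satisfies the hypothesis of Theorem 3.3 with $k=1$.

(iii) Take $M=conv(B_{1/c}\cup\{g^o\})$, which is closed, and $\Phi(g)=\alpha_0(\|g-g^o\|)$. Let $G=\{g^o+\sigma w_i\}$, where $\{w_i\}$ is an infinite orthonormal sequence in $(g^o)^\perp$. Averages of elements of $G$ converge to $g^o$, and $\langle g,g^o\rangle=F^2$ on $G$. Hence $\|g^o\|_G=1$ and $\sigma_0=\sigma$.

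Put $t=\sigma/\sqrt n$. By the Cauchy–Schwarz inequality, every nonzero element of $span_nG$ makes an angle at least $\varphi$ with $g^o$. So if $g\in M\cap span_nG$, the segment from $g^o$ to $g$ contains a point $x\in M$ of a ray at angle exactly $\varphi$. If $\varphi\ge\psi$, then $\|x-g^o\|\ge F\sin\varphi=D(t)$.

If $\varphi<\psi$, the inner product with $(\cos\psi,\sin\psi)$ is at most $1/c$ on $M$. Therefore
$$\|x\|\le\|x^*\|=F\cos\psi/\cos(\psi-\varphi)\le F\cos\varphi .$$
Along this part of the ray the distance to $g^o$ decreases, so again $\|x-g^o\|\ge D(t)$. Thus $\Delta_n(G)\ge\alpha_0(D(t))$, and (i) gives equality. □

For compact $G$, let $e_m$ be the infimum of the radii for which $2^m$ balls cover $conv(G\cup-G)$. By [8, Corollary 3.1], $d_m(G)$ is at most an absolute multiple of $\sqrt m\,e_m$. So for $n\ge2A$ and $m=\lfloor n/(2A)\rfloor$, Theorem 4.4(ii) and Theorem 4.1 with $k=m$ apply with $t$ an absolute multiple of $e_m\|g^o\|_G$. This is the constrained form of the entropy estimate of [8].

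## 5. Asymptotic estimates for convex problems

For a convex problem, the worst-case error cannot tend to zero slowly. Let $\Delta_0$ be the error of the zero function: $\Phi(0)-\Phi(g^o)$ if $0\in M$, and $+\infty$ otherwise. Always $R_n(\sigma)\le\Delta_0$.

**THEOREM 5.1.** *Let $M$ be closed and convex, and $\Phi$ convex and lower semicontinuous. Then at least one of the following holds:*

*(i) $R_n(\sigma)=\Delta_0$ for all $n$ and all $\sigma>0$;*

*(ii) $R_n(\sigma)=O(n^{-1/2})$ for every $\sigma>0$.*

*Proof.* If (i) fails, Theorem 4.2 gives $k$, $t_0$, and $\varepsilon$ with $\omega_k(t_0)<\varepsilon<\Delta_0$. The closed set $S_\varepsilon$ misses $0$, so
$$\rho=\frac{t_0\,dist(0,S_\varepsilon)}{\sqrt{t_0^2+\|g^o\|^2}}\in(0,t_0].$$
For each $k$-dimensional $E\subset(g^o)^\perp$, take $\lambda g^o+u\in S_\varepsilon\cap\Gamma_{g^o}(E,t_0)$. Then $\|u\|\ge\rho$. For $t\le\rho/2$ and $\theta=2t/\rho$,
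$$t|1-\theta+\theta\lambda|\le t+\theta t|\lambda|\le\theta\|u\| .$$
Thus $(1-\theta)g^o+\theta(\lambda g^o+u)$ lies in $\Gamma_{g^o}(E,t)$, and by convexity it lies in $S_{\theta\varepsilon}$. Hence $\omega_k(t)\le2\varepsilon t/\rho$, and Theorem 4.1 gives (ii). □

Next we fix a basis with dense span and ask which admissible sets guarantee convergence. Consider the condition

$$z+(Y\cap B_r)\subseteq M\subseteq z+Y \tag{5.1}$$

for some $z$, some $r>0$, and some closed subspace $Y$ of finite codimension.

**THEOREM 5.2.** *Let $X$ be separable, $M$ closed and convex, and $f\in M$.*

*(i) If (5.1) holds, then $dist(f,M\cap span_nG)=O(n^{-1/2})$ for every basis $G$ with dense span and $\|f\|_G<\infty$.*

*(ii) If (5.1) fails, then for every $\varepsilon>0$ there is an orthonormal basis $G$ of $X$ with $\|f\|_G\le\|f\|+\varepsilon$ and $M\cap span\,G\subseteq\{0\}$.*

*Proof.* (i) Assume $f\ne0$. By Lemma 2.1, after halving $r$ we may take $z\in span_lG$ for some $l$. Apply Theorem 3.3 to $S=f+(Y\cap B_t)$ with $k=codim\,Y+1$. For large $n$ and a suitable $t=O(n^{-1/2})$, it gives $h=f+u\in span_{n-l}G$ with $u\in Y\cap B_t$. For $\theta=t/(t+r)$,
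$$(1-\theta)h+\theta z=(1-\theta)f+\theta(z+ru/t)\in M\cap span_nG .$$
This point is within $t(1+\|z-f\|/r)$ of $f$.

(ii) Write $\mathbb RM=\{\lambda g:\lambda\in\mathbb R,\ g\in M\}$. We first show that $Z+\mathbb RM$ is meager for every finite-dimensional subspace $Z$.

Suppose not. Fix $x_0\in M$, enlarge $Z$ to contain it, and put $M_0=(M-x_0)\cap B_1$. Integer multiples of the closed set $M_0+(Z\cap B_1)$ cover $Z+\mathbb RM$. So this set has an interior point $x+e$, with $x\in M_0$ and $e\in Z\cap B_1$.

Let $Y=span\,M_0=\bigcup_{j\ge1}j(M_0-M_0)$ and $Z'=Y\cap Z$. Then $Y+Z=X$. For small $y\in Y$, write $x+e+y=x'+e'$ in the same way. Since $e'-e\in Z'\cap B_2$, there is $r>0$ with
$$x+(Y\cap B_r)\subseteq M_0+(Z'\cap B_2).$$
The space $Z'$ has a basis of differences of points of $M_0$. Averaging the corresponding segments shows that $M_0\supseteq w+(Z'\cap B_{r'})$ for some $w$ and $r'>0$; if $Z'=\{0\}$, take $w=0$. For $\theta>0$ with $2\theta\le(1-\theta)r'$, convexity gives
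$$M_0\supseteq(1-\theta)w+\theta\big(M_0+(Z'\cap B_2)\big)\supseteq(1-\theta)w+\theta x+(Y\cap B_{\theta r}).$$
As $M_0$ is closed and lies in $Y$, it follows that $Y$ is closed. So (5.1) holds, a contradiction.

We finish by a standard category argument. Let $\{y_j\}$ be dense in $X$. Choose successively $x_i\notin span\{x_1,\dots,x_{i-1}\}+\mathbb RM$ with
$$\|x_{2j-1}-f\|\le2^{-j-1}\varepsilon,\qquad\|x_{2j}-y_j\|\le1/j .$$
These vectors are linearly independent, and their span is dense and contains no nonzero point of $M$. The Gram–Schmidt process gives an orthonormal basis $G=\{g_i\}$ with the same span. Both $g_{2j}$ and $g_{2j+1}$ are orthogonal to $x_{2j-1}$. Hence $\|f\|_G\le\sum_i|\langle f,g_i\rangle|\le\|f\|+\varepsilon$. □

## 6. Application to smooth functionals under active constraints

At a constrained minimum, the gradient of a smooth functional is usually nonzero. The modulus of continuity then grows linearly, and (1.1) gives only $n^{-1/2}$. The min–max modulus can be much smaller.

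Let $Y$ be a closed subspace of finite codimension $q$, let $P\subseteq X$, and set
$$M=\{g\in Y:\ \langle y,g\rangle\le1\text{ for all }y\in P\}. \tag{6.1}$$
Put $p(u)=\sup_{y\in P\cup\{0\}}\langle y,u\rangle$. The *Gaussian width* of the constraints is $w(P)=\sup_E\mathbb E\,p(\zeta_E)$, where $\zeta_E$ is a standard Gaussian vector in a finite-dimensional subspace $E$. For $J$ constraints of norm at most $c$, inequality (A.1) gives $w(P)\le c\sqrt{2\ln(J+1)}$.

Gaussian measure controls vector balancing by Banaszczyk's theorem [1], and [12, Theorem 2] turns such control into approximation rates $1/n$ in a norm. The next theorem gives a corresponding effect in constrained optimization.

**THEOREM 6.1.** *Let $M$ be given by (6.1), with $w=w(P)<\infty$. Suppose that, for some $z\in X$ and $\beta\ge0$,*
$$\Phi(g)-\Phi(g^o)\le\langle z,g-g^o\rangle+\beta\|g-g^o\|^2\qquad(g\in M).$$

*(i) For $n\ge4A(q+2)$ and $m=\lfloor n/(2A)\rfloor$,*
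$$\Delta_n(G)\le\frac{16A^3}{n}\Big(|\langle z,g^o\rangle|\,w\,\sigma_m+\beta\sigma_m^2\Big(1+\frac{w^2\|g^o\|^2}{n}\Big)\Big).$$

*(ii) If also $\Phi(g)-\Phi(g^o)\ge\beta'\|g-g^o\|^2$ on $M$, with $\beta'>0$, then $R_n(\sigma)$ has the exact order $1/n$ for every $\sigma>0$.*

*Proof.* (i) We may replace $\Phi$ by its quadratic majorant, which is convex and is also minimized over $M$ at $g^o$. Let $E\subset(g^o)^\perp$ have dimension $m$. Then $E'=E\cap Y\cap z^\perp$ has dimension
$$l\ge m-q-1\ge m/2\ge n/(8A).$$
Comparison with the $\ell_1$-norm gives $\mathbb E\|\zeta_{E'}\|\ge\sqrt{l/2}$, while $\mathbb E\,p(\zeta_{E'})\le w$. By homogeneity, for every $t>0$ there is $u\in E'$ with
$$\|u\|=t,\qquad p(u)\le s:=4\sqrt A\,wt/\sqrt n .$$
For $\lambda=1/(1+p(u))$, the point $\lambda(g^o+u)$ lies in $M\cap\Gamma_{g^o}(E,t)$, and $1-\lambda\le s$. As $u$ is orthogonal to $z$ and $g^o$,
$$\omega_m(t)\le s|\langle z,g^o\rangle|+\beta\big(t^2+s^2\|g^o\|^2\big).$$
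Apply Theorem 4.1 with $k=m$, and let $t$ decrease to $A\sigma_m/\sqrt n$.

(ii) With $F=\|g^o\|$, every point of $\Gamma_{g^o}(E,t)$ is at distance at least $Ft/\sqrt{F^2+t^2}$ from $g^o$. Theorem 4.2 gives $R_n(\sigma)\ge\beta'F^2\sigma^2/(2nF^2+\sigma^2)$. □

The assumption on $w(P)$ cannot be dropped. Take $M$ and $G$ from the proof of Theorem 4.4(iii), with $cF>1$, and $\Phi(g)=\|g-2g^o\|^2$. On $M$,
$$\Phi(g)-\Phi(g^o)\ge2\langle g^o,g^o-g\rangle\ge2F\sin\psi\,\|g-g^o\| .$$
So the error of this best approximation problem has the order $n^{-1/2}$.

## 7. Application to learning from data with pointwise constraints

Let $X$ be a reproducing kernel Hilbert space on a set $\Omega$, with kernel $K$ and $c_K=\sup_x\sqrt{K(x,x)}<\infty$. Put $K_x=K(x,\cdot)$ and $G_K=\{K_x:x\in\Omega\}$. For data $(x_i,y_i)$, $i=1,\dots,N$, and $\gamma,r>0$, consider
$$\Phi(g)=\frac1N\sum_{i=1}^N(g(x_i)-y_i)^2+\gamma\|g\|^2,\qquad M=\{g:\ |g(x)|\le r\text{ for all }x\in\Omega\}.$$
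This is the problem of [7, Section 7] with the output bounded at every input. It has a unique minimum point $g^o$. Write $\bar y=\Phi(0)^{1/2}$ and $w_K=w(G_K\cup-G_K)$.

**THEOREM 7.1.** *There is a constant $C$, depending only on $c_K$, $\gamma$, $r$, and $\bar y$, such that for every $n\ge1$:*

*(i) $\Delta_n(G_K)\le C(1+w_K)/n$;*

*(ii) $\gamma\|g_n-g^o\|^2\le C(1+w_K)/n+\varepsilon_n$ for every $\varepsilon_n$-near minimum point $g_n$.*

*For $K(x,x')=e^{-a|x-x'|^2}$ on the unit ball of $\mathbb R^d$, one has $w_K\le1+2\sqrt{2ad}$.*

*Proof.* The set $M$ has the form (6.1) with $q=0$ and $P=r^{-1}(G_K\cup-G_K)$. The quadratic bound of Theorem 6.1 holds with $\beta=c_K^2+\gamma$ and
$$z=\frac2N\sum_i(g^o(x_i)-y_i)K_{x_i}+2\gamma g^o .$$
Let $\mu=-\langle z,g^o\rangle$. Optimality gives $\langle-z,g\rangle\le\mu$ on $M$. So $\mu\ge0$, and $\|z\|_{G_K}\le\mu/r$ by the bipolar theorem. Since $(y-s)s\le y^2/4$, also $\mu\le\bar y^2/2$.

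From $\Phi(g^o)\le\Phi(0)$ we get $\|g^o\|^2\le\bar y^2/\gamma$ and $N^{-1}\sum|g^o(x_i)-y_i|\le\bar y$. Solving the formula for $z$ for $g^o$ now yields
$$\|g^o\|_{G_K}\le\frac{\bar y}{\gamma}+\frac{\bar y^2}{4\gamma r}.$$
Theorem 6.1 proves (i) for $n\ge\max\{8A,w_K\}$. For smaller $n$, use $\Delta_n(G_K)\le\bar y^2$. Item (ii) follows from $\Phi(g)-\Phi(g^o)\ge\gamma\|g-g^o\|^2$ on $M$.

For the Gaussian kernel,
$$\mathbb E(\zeta_E(x)-\zeta_E(x'))^2\le\|K_x-K_{x'}\|^2\le2a|x-x'|^2 .$$
By the Sudakov–Fernique inequality [15, Theorem 7.2.11], a centered Gaussian process with smaller mean-square increments has a smaller expected supremum. Comparing with a linear process on $\mathbb R^d$ gives $\mathbb E\sup_x(\zeta_E(x)-\zeta_E(0))\le\sqrt{2ad}$. Symmetry and $\mathbb E|\zeta_E(0)|\le1$ complete the proof. □

Thus Gaussian networks with $n$ units can respect the bound everywhere and have error $O(\sqrt d/n)$, uniformly in the sample size. For fixed $d$ and $\varepsilon_n=O(1/n)$, they converge in norm at the rate $n^{-1/2}$. When $z\ne0$, the rate given by [7, Theorem 4.2(iv)] is $n^{-1/4}$.

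## 8. Discussion

Estimate (1.1) charges the approximation error in the direction that is worst for the functional and the constraints. By Theorem 4.1, a degree $n$ gives enough freedom to pay only for the best direction in the worst subspace of dimension proportional to $n$. By Theorem 4.2, nothing better can be guaranteed from the variation bound alone.

The results have limits. The constant $A$ is large, so for small degrees Theorem 4.4(i) is the useful bound. The basis in Theorem 4.2 depends on $n$, and a particular basis may do better than the worst case. The proofs use the Hilbert structure and do not give a two-sided version of the $\mathcal L_p$ estimate [7, Theorem 4.3]. Finally, the cost of computing near minimum points is not addressed.

## Appendix A

We use two standard facts about standard Gaussian vectors. First, a 1-Lipschitz function of such a vector has variance at most $1$. If $\Psi_1,\dots,\Psi_J$ are random variables of this form, not necessarily independent, then
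$$\mathbb E\max_i(\Psi_i-\mathbb E\Psi_i)\le\sqrt{2\ln J} \tag{A.1}$$
[3, Theorems 3.20 and 5.5, Section 2.5]. Second, an $N\times l$ matrix $\Lambda$ with independent standard Gaussian entries satisfies $\mathbb E\|\Lambda\|\le\sqrt N+\sqrt l$ [15, Theorem 7.3.1].

Step 1 below is a net argument in the manner of Milman's proof of Dvoretzky's theorem [10]. Step 2 is Rothvoss's argument [13, Section 3], with an orthant in place of the cube.

**LEMMA A.1.** *Let $U\subseteq\mathbb R^N$ be $(j,40\sqrt N)$-wide, where $1\le j\le N/200$. Then some $x\in U$ has $x_i\ge-1$ for all $i$, with equality for at least $N/200$ indices.*

*Proof.* After dividing by $20$, we may assume that $U$ is $(j,2\sqrt N)$-wide. We then seek a point of $U$ in $Q=\{x:x_i\ge-1/20\text{ for all }i\}$ at which at least $N/200$ of the inequalities are active.

Note that $N\ge200$. Put $l=\lfloor N/100\rfloor$, and let $\zeta$ be standard Gaussian in $\mathbb R^N$. For $|I|\le N/200$, the set
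$$U_I=\{x\in U:x_i=0\text{ for }i\in I\}$$
is $(l,2\sqrt N)$-wide, because $j+|I|\le l$.

*Step 1: $\mathbb E\,dist(\zeta,U_I)\le0.36\sqrt N$.* Almost surely, the range of $\Lambda$ has dimension $l$ and so contains a point of $U_I$ of norm $2\sqrt N$. This point is a positive multiple of $\Lambda v$ for a unit vector $v$. Therefore $dist(\Lambda v,U_I)\le(\|\Lambda\|-2\sqrt N)_+$.

Fix a $1/10$-net $\mathcal N$ of the unit sphere of $\mathbb R^l$ with at most $21^l$ points. Then
$$\min_{v\in\mathcal N}dist(\Lambda v,U_I)\le\|\Lambda\|/10+(\|\Lambda\|-2\sqrt N)_+ .$$
We have $\mathbb E\|\Lambda\|\le1.1\sqrt N$. The variance bound and the inequality $(s-d)_+\le s^2/(4d)$, valid for $d>0$, give
$$\mathbb E(\|\Lambda\|-2\sqrt N)_+\le\frac1{3.6\sqrt N}\le0.002\sqrt N .$$
For each fixed $v\in\mathcal N$, the vector $\Lambda v$ is distributed as $\zeta$. Applying (A.1) to the negatives of the distances, we get
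$$\mathbb E\,dist(\zeta,U_I)\le\sqrt{2l\ln21}+0.112\sqrt N\le0.36\sqrt N .$$

*Step 2: projection onto $U\cap Q$.* Suppose that the assertion is false. Let $x$ be the point of $U\cap Q$ nearest to $\zeta$, and $I$ its set of active indices. Then $|I|<N/200$. Deleting the inactive inequalities leaves $x$ a local, hence global, minimizer of the distance. The enlarged set contains $U_I$. Consequently, for every value of $\zeta$,
$$dist(\zeta,Q)\le\|\zeta-x\|\le\max_{|I|\le N/200}dist(\zeta,U_I).$$
There are at most $(200e)^{N/200}$ such sets $I$. By Step 1 and (A.1),
$$\mathbb E\,dist(\zeta,Q)\le0.36\sqrt N+\sqrt{N\ln(200e)/100}\le0.62\sqrt N .$$

On the other hand, $dist(\zeta,[0,\infty)^N)$ has second moment $N/2$ and variance at most $1$. The set $Q$ is a translate of this orthant by a vector of norm $\sqrt N/20$. Hence
$$\mathbb E\,dist(\zeta,Q)\ge\sqrt{N/2-1}-\sqrt N/20\ge0.65\sqrt N,$$
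a contradiction. □
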